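\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cb}[1]{\boldsymbol{#1}}
\newcommand{\bw}{\cb{w}}
\newcommand{\bx}{\cb{x}}
\newcommand{\bu}{\cb{u}}
\newcommand{\bwt}{\widetilde{\cb{w}}}
\newcommand{\bpsi}{\cb{\psi}}
\newcommand{\bA}{\cb{A}}
\newcommand{\bB}{\cb{B}}
\newcommand{\bC}{\cb{C}}
\newcommand{\bD}{\cb{D}}
\newcommand{\bI}{\cb{I}}
\newcommand{\bM}{\cb{M}}
\newcommand{\bP}{\cb{P}}
\newcommand{\bR}{\cb{R}}
\newcommand{\bS}{\cb{S}}
\newcommand{\bX}{\cb{X}}
\newcommand{\cB}{\cb{\mathcal{B}}}
\newcommand{\cF}{\cb{\mathcal{F}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Exact mean-square stability limits for multitask diffusion LMS over asynchronous networks}
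\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multitask diffusion LMS is known to withstand random agent and link failures when its step-sizes are sufficiently small. We determine how small they must be. For agents with commuting regression covariances, we obtain in closed form the largest step-size limit that guarantees mean-square stability for every size, clustering, and random topology. No higher-order moment is neglected, and an unstable network is constructed for every step-size above the limit. The formula shows that agents that fall asleep independently can safely take larger steps than synchronous agents. We also find the worst-case steady-state noise level, the exact limit under arbitrarily dependent failures and unbounded delays, and the exact condition for identical agents on a fixed directed graph, where a long ring can be the least stable topology. For general covariances we give a limit that is within a factor of two of the best possible one.
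\end{abstract}

\section{Introduction}

Adaptive networks consist of agents that learn from streaming data and share their estimates with their neighbors. Diffusion strategies are widely used for this purpose because they operate with constant step-sizes and need no fusion center~\cite{Sayed2014}. Since an agent rarely knows the network to which it belongs, it should be able to choose a safe step-size without this knowledge.

In multitask networks, clusters of agents estimate distinct but related parameter vectors. The multitask diffusion LMS of~\cite{Chen2014} averages the estimates inside each cluster and couples adjacent clusters through a quadratic regularizer of strength $\eta$. Nassif, Richard, Ferrari, and Sayed~\cite{Nassif2016} studied this algorithm with random step-sizes, combination coefficients, and regularization factors. Their mean-square stability result~\cite[Theorem~2 and Appendix~B]{Nassif2016} discards the second-order step-size moments in the matrix that propagates the error covariance. The truncated matrix is shown to be stable if all agents have the same mean step-size $\bar\mu$ and
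\begin{equation}\label{eq:old}
0<\bar\mu<\frac{1}{\lambda+2\eta},
\end{equation}
where $\lambda$ is the largest eigenvalue of the regression covariances. How small the step-sizes must be for the truncation to be harmless is left unspecified.

Several related analyses avoid such a truncation. For a single LMS filter with Gaussian data, the exact stability range is classical~\cite{Feuer1985}. For single-task asynchronous networks, sufficient conditions on the first two moments of the step-sizes are given in~\cite{Zhao2015}, and exact variance relations for Gaussian data appear in~\cite{SayedZhao}. Later single-task studies consider communication delays~\cite{Hua2020} and local updates~\cite{Rizk2024}. For synchronous multitask learning with symmetric regularizers, stability at sufficiently small step-sizes is established in~\cite{Nassif2020,Wan2026}. There is also a literature on asynchronous linear iterations. Chazan and Miranker~\cite{Chazan1969} found the relaxation range that is safe under all update schedules, and convergence rates for randomized relaxation of nonsymmetric systems are derived in~\cite{Frommer2022}. It was observed in~\cite{Teke2019,Lale2020} that random updates can stabilize an unstable iteration, and~\cite{Lale2020} characterizes the stability of a given system by the spectral radius of its second-moment operator. To our knowledge, the largest step-size that is safe for all asynchronous multitask networks has not been determined.

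In this work we determine it when the regression covariances commute, which includes white regressors of arbitrary variances. The difficulty is that a large step makes the weight of an agent's own estimate negative, while the weights of its neighbors remain positive. The error then grows fastest when neighboring errors are negatively correlated, and the limit depends on how much negative correlation a network can generate. We therefore supplement the bound on the largest variance used in~\cite{Zhao2015} with a lower bound on all cross-correlations, and we show that the resulting condition cannot be improved. On a fixed graph the correlations are constrained further, and we obtain their extreme value from a maximum principle.

Section~\ref{sec:model} describes the algorithm and the networks under study. Section~\ref{sec:perf} contains the stability and performance results, of which Theorem~\ref{th:main} is the main one. Section~\ref{sec:ex} evaluates them in two examples. The worst-case networks and the fixed-graph proof are given in the appendices.

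\section{Multitask diffusion LMS over asynchronous networks}
\label{sec:model}

Vectors and matrices are set in boldface. We also use the following symbols.

\medskip
\begin{tabular}{ll}
$u_{kj}$ & Entry $j$ of the vector $\bu_k$.\\
$\cb{1}$, $\cb{e}_j$ & Vector of ones and $j$-th canonical basis vector.\\
$[t]^+$ & $\max\{t,0\}$.\\
$\rho(\cdot)$ & Spectral radius.\\
$\preceq$, $\le$ & Semi-definite order and entrywise order of matrices.\\
$\bar\mu_k$, $\bar\rho_{k\ell}$ & Means of $\mu_k(i)$ and $\rho_{k\ell}(i)$.
\end{tabular}

\subsection{Asynchronous multitask diffusion adaptation}

The network has $N$ agents, partitioned into clusters. Agent $k$ observes
\begin{equation}
d_k(i)=\bx_k^\top(i)\bw_k^\star+z_k(i),
\end{equation}
where $\bw_k^\star\in\mathbb{R}^L$ is common to its cluster. Starting from deterministic vectors $\bw_k(0)$, the strategy of~\cite{Nassif2016} computes
\begin{equation}\label{eq:alg}
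\left\{
\begin{aligned}
\bpsi_k(i+1)&=\bw_k(i)+\mu_k(i)\bx_k(i)\big(d_k(i)-\bx_k^\top(i)\bw_k(i)\big)
+\eta\mu_k(i)\sum_{\ell}\rho_{k\ell}(i)\big(\bw_\ell(i)-\bw_k(i)\big),\\
\bw_k(i+1)&=\sum_\ell a_{\ell k}(i)\bpsi_\ell(i+1),
\end{aligned}\right.
\end{equation}
with $\eta>0$. The matrix $\bM(i)=\mathrm{diag}\{\mu_k(i)\}$ is nonnegative. The matrix $\bA(i)=[a_{\ell k}(i)]$ is left-stochastic and only links agents of the same cluster. The matrix $\bP(i)=[\rho_{k\ell}(i)]$ is right-stochastic, and its off-diagonal entries only link agents of different clusters. We retain the independence assumptions of~\cite{Nassif2016}.

\begin{assumption}[Independent data]\label{as:data}
The regressors are zero-mean, i.i.d.\ over time, and independent over space, with finite fourth moments and positive-definite covariances $\bR_k$. Each noise variable $z_k(i)$ is zero-mean, has variance $\sigma_{z,k}^2\le\sigma^2$, and is independent of all other variables.
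\end{assumption}

\begin{assumption}[Independent events]\label{as:events}
The matrices $\bM(i)$, $\bA(i)$, $\bP(i)$, $i\ge0$, are mutually independent and independent of the data. Their first- and second-order moments are finite and constant in time, and $\bar\mu_k>0$.
\end{assumption}

\subsection{Admissible networks}

Fix $0<\lambda\le\kappa$, $\nu>0$, and $q,r\in(0,1]$, and put $\chi\triangleq q\nu$. We call a network \emph{admissible} if it satisfies Assumptions~\ref{as:data} and~\ref{as:events} and the following conditions, in which the time index is omitted.

\begin{itemize}
\item \emph{Condition on the regressors:} The covariances commute, and in a common orthonormal eigenbasis, which we use as coordinates,
\begin{equation}\label{eq:C1}
\bR_k=\mathrm{diag}\{\lambda_{k1},\ldots,\lambda_{kL}\}\preceq\lambda\bI,
\qquad
\E\{x_{kj}^2\bx_k\bx_k^\top\}\preceq\lambda_{kj}\bD_{kj}
\end{equation}
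for some diagonal matrices $\bD_{kj}$ of trace at most $\kappa$.

\item \emph{Condition on the step-sizes:} For all $k$ and all $\ell\ne k$,
\begin{equation}\label{eq:C2}
\E\mu_k^2\le\nu\bar\mu_k,\qquad \bar\mu_k\le\chi,\qquad
\E\{\mu_k(\chi-\mu_\ell)\}\ge0,\qquad \E\{(\chi-\mu_k)(\chi-\mu_\ell)\}\ge0.
\end{equation}

\item \emph{Condition on the regularization factors:} Either $r=1$, or the rows of $\bP$ are pairwise independent and $1-\bar\rho_{kk}\le r$ for all $k$.
\end{itemize}

Within the model of~\cite{Nassif2016}, commutation is the only structural restriction. A finite $\kappa$ always exists, and for Gaussian regressors $\bD_{kj}=\bR_k+2\lambda_{kj}\cb{e}_j\cb{e}_j^\top$. If the step-sizes are bounded by $\mu_{\max}$, the last two conditions hold with $\nu=\mu_{\max}$ and $q=r=1$, whatever the spatial correlations. If the step-sizes are uncorrelated, the last two inequalities in~\eqref{eq:C2} follow from the second. In the Bernoulli model of~\cite[Appendix~A]{Nassif2016}, one may thus take for $\nu$ the largest step-size, for $q$ the largest probability that an agent is on, and for $r$ the largest probability that an inter-cluster link is on. The use of the ratio $\E\mu_k^2/\bar\mu_k$ to measure a random step-size comes from~\cite{Zhao2015}.

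\section{Stability and performance over asynchronous networks}
\label{sec:perf}

\subsection{Error recursion and mean behavior}

The error $\bwt(i)=\mathrm{col}\{\bw_k^\star-\bw_k(i)\}$ satisfies $\bwt(i+1)=\cB(i)\bwt(i)+\cb{f}(i)$, where
\begin{equation}
\cB(i)=(\bA^\top(i)\otimes\bI)\Big[\bI-(\bM(i)\otimes\bI)\big(\mathrm{diag}\{\bx_k(i)\bx_k^\top(i)\}+\eta(\bI-\bP(i))\otimes\bI\big)\Big].
\end{equation}
The input $\cb{f}(i)$ is linear in the noise and in the differences between tasks, and the pair $(\cB(i),\cb{f}(i))$ is independent of $\bwt(i)$. Let
\begin{equation}
\cF\triangleq\E\{\cB(i)\otimes\cB(i)\}.
\end{equation}
Up to a permutation, this is the matrix of~\cite{Nassif2016} before truncation. We call the network \emph{mean-square stable} if $\rho(\cF)<1$. Equivalently, every solution of $\bu(i+1)=\cB(i)\bu(i)$ tends to zero in mean square. Since $\|\E\bu\|^2\le\E\|\bu\|^2$, the matrix $\E\cB(i)$ is then stable too. Hence the mean error converges, and so do its second moments, for any tasks $\bw_k^\star$. If $\rho(\cF)>1$, the mean-square error is unbounded for some initial condition.

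\subsection{Mean-square error behavior analysis}

Define
\begin{equation}
\theta\triangleq\frac{\eta r}{\lambda+\eta r},\qquad \Lambda\triangleq[2(\lambda+\eta)-\kappa]^+,
\end{equation}
and
\begin{equation}\label{eq:nustar}
\boxed{\;\nu^\star\triangleq\min\left\{\frac1\eta,\ \frac{2}{\kappa+\theta\Lambda},\ \frac{4}{\kappa+\sqrt{\kappa^2+8qr\eta\Lambda}}\right\}.\;}
\end{equation}
When the normalized correlations between agents are at least $-c$, the stability margin will turn out to be
\begin{equation}\label{eq:delta}
\delta(c)\triangleq2-\nu\kappa-\frac{2\eta r}{\lambda}(1+c)\,[\nu(\lambda+\eta)-1]^+.
\end{equation}
For $\nu\eta<1$, we set
\begin{equation}
c_0\triangleq\left[\frac{\chi\lambda}{1-\chi\eta r}-1\right]^+,\qquad \delta_0\triangleq\delta(c_0).
\end{equation}

\begin{lemma}\label{lem:alg}
Let $\nu\eta<1$. If $\nu<\nu^\star$, then $\delta_0>0$ and $c_0<1$. If $\nu>\nu^\star$, then $\delta_0<0$.
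\end{lemma}

\begin{proof}
If $\Lambda=0$, then $\nu^\star=2/\kappa\le1/(\lambda+\eta)$, and the sign of $\delta_0$ can be read from~\eqref{eq:delta}. Let $\Lambda>0$. For $\nu\le1/(\lambda+\eta)$ we have $\delta_0=2-\nu\kappa>0$. For $\nu\ge1/(\lambda+\eta)$, substitution gives
\[
\delta_0=\min\left\{\frac{2-\nu(\kappa+\theta\Lambda)}{1-\theta},\ \frac{2-\nu\kappa-\nu^2qr\eta\Lambda}{1-\chi\eta r}\right\}.
\]
Both numerators decrease with $\nu$, are positive at $1/(\lambda+\eta)$, and vanish at the last two terms of~\eqref{eq:nustar}. This settles the sign. Finally, $c_0\ge1$ implies $\nu(\lambda+2\eta r)\ge2$, and hence $\nu(\lambda+\eta)-1\ge\nu\lambda/2$. In that case $\delta_0\le\delta(1)\le2-\nu(\lambda+2\eta r)\le0$.
\end{proof}

Assume now that $\nu<\nu^\star$. By Lemma~\ref{lem:alg}, we can fix $c\in(c_0,1)$ with $\delta(c)>0$. Every sufficiently small $\varepsilon\in[0,1)$ then satisfies
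\begin{equation}\label{eq:ceps}
8\varepsilon<\delta(c),\qquad \chi\lambda(1+c\varepsilon)<(1+c)(1-\chi\eta r).
\end{equation}
Given a reference vector $\bw^o$, write $\bu_k=\bw_k(i)-\bw^o$, $\cb{\phi}_k=\bpsi_k(i+1)-\bw^o$, and $\cb{\Delta}_k=\bw_k^\star-\bw^o$. The adaptation step becomes
\begin{equation}\label{eq:phi}
\cb{\phi}_k=\bu_k-\mu_k\cb{y}_k,\qquad
\cb{y}_k=\bx_k\bx_k^\top(\bu_k-\cb{\Delta}_k)-\bx_kz_k+\eta\sum_\ell\rho_{k\ell}(\bu_k-\bu_\ell).
\end{equation}
For $V>0$, we say that the family $\{\bu_k\}$ belongs to $\cK(V)$ if
\begin{equation}
-cV\le\E\{u_{kj}u_{\ell j}\}\le V\qquad\text{for all }k,\ell,j.
\end{equation}
The combination step preserves $\cK(V)$. Indeed, $\bA(i)$ is independent of $\{\cb{\phi}_k\}$, so it replaces these moments by convex combinations of them. The next lemma deals with the adaptation step.

\begin{lemma}\label{lem:step}
Let the network be admissible, let~\eqref{eq:ceps} hold, and let $\{\bu_k\}\in\cK(V)$. Suppose either that all $\cb{\Delta}_k$ vanish, or that $0\le\Delta_{kj}\le\varepsilon\sqrt V$ and the family includes an extra constant member $\bu_0=\cb{\phi}_0=\sqrt V\,\cb{1}$. Then, for $k\ge1$ and $\ell\ne k$,
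\begin{align}
\E\phi_{kj}^2&\le V-\bar\mu_k\lambda_{kj}\big[(\delta(c)-8\varepsilon)V-\nu\sigma^2\big],\label{eq:diag}\\
\E\{\phi_{kj}\phi_{\ell j}\}&\in(1-\tau\bar\mu_k)\,[-cV,V],\label{eq:off}
\end{align}
where $\tau\in(0,1/\chi]$ depends neither on $V$ nor on $\{\bu_k\}$.
\end{lemma}

\begin{proof}
\emph{Variances.} Since $\mu_k$ is independent of $(\bu_k,\cb{y}_k)$ and $\E\mu_k^2\le\nu\bar\mu_k$, expanding the square gives
\begin{equation}\label{eq:reduce}
\E\phi_{kj}^2\le\Big(1-\frac{\bar\mu_k}{\nu}\Big)\E u_{kj}^2+\frac{\bar\mu_k}{\nu}\,\E(u_{kj}-\nu y_{kj})^2 .
\end{equation}
Put $\lambda'=\lambda_{kj}$, $f=x_{kj}\bx_k^\top\cb{\Delta}_k$, and
\[
Y_\ell=(1-\nu\eta)u_{kj}+\nu\eta\,u_{\ell j}-\nu x_{kj}\bx_k^\top\bu_k .
\]
Then $u_{kj}-\nu y_{kj}=\sum_\ell\rho_{k\ell}(Y_\ell+\nu f)+\nu x_{kj}z_k$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E(u_{kj}-\nu y_{kj})^2\le\sum_\ell\bar\rho_{k\ell}\,\E(Y_\ell+\nu f)^2+\nu^2\lambda'\sigma^2 .
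\end{equation}
For $\ell\ne k$, condition~\eqref{eq:C1} yields
\begin{align*}
\E Y_\ell^2\le{}&\big[(1-\nu\eta)^2-2\nu\lambda'(1-\nu\eta)\big]\E u_{kj}^2+\nu^2\lambda'\,\E\{\bu_k^\top\bD_{kj}\bu_k\}\\
&+\nu^2\eta^2\,\E u_{\ell j}^2+2\nu\eta\big(1-\nu(\lambda'+\eta)\big)\E\{u_{kj}u_{\ell j}\}.
\end{align*}
The $j$-th diagonal entry of $\bD_{kj}$ is at least $\E x_{kj}^4/\lambda'\ge\lambda'$. The total coefficient of $\E u_{kj}^2$ is therefore at least $(1-\nu\eta-\nu\lambda')^2\ge0$, and every mean square may be replaced by $V$:
\[
\E Y_\ell^2\le(1-2\nu\lambda'+\nu^2\kappa\lambda')V+2\nu\eta\big(\nu(\lambda'+\eta)-1\big)\big(V-\E\{u_{kj}u_{\ell j}\}\big).
\]
For $\ell=k$, the same calculation with $\eta=0$ gives the first term alone. The last factor lies in $[0,(1+c)V]$. Moreover, $\nu\eta<1$ implies $[\nu(\lambda'+\eta)-1]^+\le(\lambda'/\lambda)[\nu(\lambda+\eta)-1]^+$. Since $\sum_{\ell\ne k}\bar\rho_{k\ell}\le r$, we obtain
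\begin{equation}\label{eq:Y}
\sum_\ell\bar\rho_{k\ell}\,\E Y_\ell^2\le\big(1-\nu\lambda'\delta(c)\big)V .
\end{equation}
Next, $f$ is independent of $\{\bu_k\}$, with $0\le\E f\le\lambda'\varepsilon\sqrt V$ and $\E f^2\le\kappa\lambda'\varepsilon^2V$. Also $\E(x_{kj}\bx_k^\top\bu_k)^2\le\kappa\lambda'V$. The Cauchy--Schwarz inequality gives $\E\{Y_\ell f\}\le(1+\nu\kappa)\lambda'\varepsilon V$. As $\nu\kappa<2$, it follows that $2\nu\E\{Y_\ell f\}+\nu^2\E f^2\le8\nu\lambda'\varepsilon V$. Together with~\eqref{eq:reduce}--\eqref{eq:Y}, this proves~\eqref{eq:diag}.

\emph{Cross-correlations.} Let $\bC=[\E\{u_{nj}u_{n'j}\}]_{n,n'}$ and $t_k=1-\rho_{kk}$. The data of distinct agents are independent, so $\E\{\phi_{kj}\phi_{\ell j}\}=\E\{\cb{b}_k^\top\bC\cb{b}_\ell\}$, where
\[
\cb{b}_k=(1-\mu_k\lambda_{kj}-\mu_k\eta t_k)\,\cb{e}_k+\mu_k\eta\sum_{n\ne k}\rho_{kn}\cb{e}_n+\mu_k\lambda_{kj}\frac{\Delta_{kj}}{\sqrt V}\,\cb{e}_0 .
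\]
For the extra member we use $\mu_0=0$ and $\cb{b}_0=\cb{e}_0$. The expectation involves $(\mu_k,\mu_\ell)$ only through the two means and $\E\{\mu_k\mu_\ell\}$. We may thus replace this pair by an independent copy of the pair that takes the values $(\chi,\chi)$, $(\chi,0)$, $(0,\chi)$, $(0,0)$ with probabilities
\[
\frac{\E\{\mu_k\mu_\ell\}}{\chi^2},\quad\frac{\E\{\mu_k(\chi-\mu_\ell)\}}{\chi^2},\quad\frac{\E\{(\chi-\mu_k)\mu_\ell\}}{\chi^2},\quad\frac{\E\{(\chi-\mu_k)(\chi-\mu_\ell)\}}{\chi^2},
\]
which are nonnegative by~\eqref{eq:C2}. If $r<1$, we also replace the two independent rows of $\bP$ by their means. In all cases we then have $t_k,t_\ell\le r$.

Let $\cb{v}$ have its entries in $J=[-c,1]$. If $\mu_k=0$, then $\cb{b}_k^\top\cb{v}\in J$. If $\mu_k=\chi$, let $\alpha_k$ be the $k$-th entry of $\cb{b}_k$ and $\beta_k$ the sum of its other entries, which are nonnegative. When $\alpha_k\ge0$,
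\[
\cb{b}_k^\top\cb{v}\in(\alpha_k+\beta_k)J,\qquad \alpha_k+\beta_k\le1-\chi\lambda_{kj}(1-\varepsilon)<1 .
\]
When $\alpha_k<0$, we use $c\le1$ to get
\[
\cb{b}_k^\top\cb{v}\in\big[-|\alpha_k|-c\beta_k,\ c|\alpha_k|+\beta_k\big]\subseteq\frac{|\alpha_k|+c\beta_k}{c}\,J,
\]
and $|\alpha_k|+c\beta_k\le\chi\lambda(1+c\varepsilon)+(1+c)\chi\eta r-1<c$ by~\eqref{eq:ceps}. Hence there is a constant $s\in[0,1)$ such that $\cb{b}_k^\top\cb{v}\in sJ$ whenever $\mu_k=\chi$.

Applying these facts for agent $\ell$ to the rows of $\bC/V$ shows that $\cb{v}=\bC\cb{b}_\ell/V$ has its entries in $J$. Therefore $\cb{b}_k^\top\cb{v}$ lies in $J$, and it lies in $sJ$ on an event of probability $\bar\mu_k/\chi$. This proves~\eqref{eq:off} with $\tau=(1-s)/\chi$.
\end{proof}

The proof concerns a single iteration. It uses neither the cluster structure, nor stationarity of the events, nor $\bar\mu_k>0$.

\begin{theorem}[\textbf{Exact mean-square stability limit}]\label{th:main}
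Fix $L$, $\lambda$, $\kappa$, $\eta$, $q$, and $r$, and let $\nu^\star$ be given by~\eqref{eq:nustar}.
\begin{enumerate}
\item If $\nu<\nu^\star$, every admissible network is mean-square stable.
\item If $\nu>\nu^\star$, there is a connected admissible network, with spatially independent step-sizes, for which $\rho(\cF)>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The recursion $\bu(i+1)=\cB(i)\bu(i)$ corresponds to $\cb{\Delta}_k=\cb{0}$ and $\sigma=0$. By Lemma~\ref{lem:step} with $\varepsilon=0$, it maps $\cK(V)$ into $\cK(\vartheta V)$, where
\[
\vartheta=1-\min_{k,j}\,\bar\mu_k\min\{\tau,\lambda_{kj}\delta(c)\}<1 .
\]
Each canonical basis vector of $\mathbb{R}^{NL}$ belongs to $\cK(1)$. The solutions starting from these vectors tend to zero in mean square, and by linearity so do all others. Part~2 is proved in Appendix~\ref{app:worst}.
\end{proof}

The limit~\eqref{eq:nustar} does not involve the size of the network or the smallest eigenvalues of the covariances, and the mean step-sizes need not be equal. If $2(\lambda+\eta)\le\kappa$, it reduces to the limit $2/\kappa$ of an isolated agent. Otherwise regularization strictly reduces the safe range, and the last term of~\eqref{eq:nustar} shows how independent inactivity restores part of it.

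We turn to the steady state. Write $\bwt(i)=\bwt^0(i)+\bwt^z(i)$, where $\bwt^0(i)$ is the error obtained when all $z_k(i)$ are set to zero. The two parts are uncorrelated, because $\bwt^z(i)$ is linear in the noise.

\begin{theorem}[\textbf{Worst-case steady-state performance}]\label{th:msd}
If $\nu<\nu^\star$, then
\begin{equation}\label{eq:msd}
\sup\ \max_{k,j}\ \lim_{i\to\infty}\E\big(\widetilde w^{\,z}_{kj}(i)\big)^2=\frac{\nu\sigma^2}{\delta_0},
\end{equation}
where the supremum is over admissible networks. In particular, when the tasks coincide, the steady-state mean-square deviation of every agent is at most $L\nu\sigma^2/\delta_0$.
\end{theorem}

\begin{proof}
We may assume $\sigma>0$. The process $-\bwt^z(i)$ starts at zero and follows~\eqref{eq:phi} with $\cb{\Delta}_k=\cb{0}$. By Lemma~\ref{lem:step} with $\varepsilon=0$, it remains in $\cK(\nu\sigma^2/\delta(c))$. Letting $c\downarrow c_0$ gives the upper bound. The lower bound is proved in Appendix~\ref{app:worst}. For equal tasks, $\bwt^0(i)\to\cb{0}$ in mean square by Theorem~\ref{th:main}.
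\end{proof}

Outages may come in bursts, and an agent that stops adapting may also stop transmitting. Assumption~\ref{as:events} excludes both situations. The next result dispenses with it.

\begin{theorem}[\textbf{Arbitrary events and delays}]\label{th:arb}
Let Assumption~\ref{as:data} and~\eqref{eq:C1} hold. Allow each vector $\bw_\ell$ or $\bpsi_\ell$ received in~\eqref{eq:alg} to be replaced by any of its earlier values. Let the step-sizes, weights, and delays form an arbitrary process independent of the data, with
\begin{equation}\label{eq:mustar}
0\le\mu_k(i)\le\nu<\mu^\star\triangleq\frac{4}{\kappa+\sqrt{\kappa^2+8\eta\Lambda}} .
\end{equation}
If the entries of all $\bw_k^\star$ and $\bw_k(0)$ lie in $[-W,W]$, then
\[
\sup_{i,k}\E\|\bwt_k(i)\|^2\le KL(\sigma^2+W^2),
\]
where $K$ depends only on $\lambda$, $\kappa$, $\eta$, and $\nu$. For every $\nu>\mu^\star$ the error can be unbounded, even without delays.
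\end{theorem}

\begin{proof}
We first check that $\nu^\star=\mu^\star$ when $q=r=1$. The number $\mu^\star$ is the positive root of $2-t\kappa-t^2\eta\Lambda$. This polynomial is negative at $t=1/\eta$, so $\mu^\star<1/\eta$. If $\Lambda>0$, it is positive at $t=1/(\lambda+\eta)$, so $\mu^\star\eta>\theta$. In all cases, $2=\mu^\star(\kappa+\mu^\star\eta\Lambda)\ge\mu^\star(\kappa+\theta\Lambda)$.

Condition on the whole process of events, which leaves the law of the data unchanged, and suppose first that there are no delays. Deterministic step-sizes in $[0,\nu]$ satisfy~\eqref{eq:C2} with $q=1$, so Lemma~\ref{lem:step} applies at each iteration with $q=r=1$. Choose $\varepsilon>0$ in~\eqref{eq:ceps}, and take
\[
\bw^o=-W\cb{1},\qquad V=\max\Big\{\frac{4W^2}{\varepsilon^2},\ \frac{\nu\sigma^2}{\delta(c)-8\varepsilon}\Big\}.
\]
The entries of $\cb{\Delta}_k$ and $\bu_k(0)$ lie in $[0,\varepsilon\sqrt V]$. The family, with $\bu_0$ included, thus starts in $\cK(V)$ and stays there. Since $\bwt_k=\cb{\Delta}_k-\bu_k$, we get $\E\|\bwt_k(i)\|^2\le4LV$.

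Delays are removed by the usual device of auxiliary agents~\cite{Nedic2010}. On a finite horizon, add one agent with zero step-size for each vector that is needed later. It records $\bw_\ell(0)$ by initialization, $\bpsi_\ell(i+1)$ by giving weight one to agent $\ell$, or $\bw_\ell(i+1)$ by using the same combination weights as agent $\ell$. Afterwards it keeps its own value. The enlarged network has no delays, and $V$ does not depend on its size. The last assertion follows from the networks of Appendix~\ref{app:worst} with $q=r=1$, whose step-sizes do not exceed $\nu$.
\end{proof}

\subsection{Identical agents on a fixed graph}

The worst networks in Theorem~\ref{th:main} use changing neighbors or unequal agents. We now consider the common situation in which neither occurs. Each agent forms its own cluster, so that $\bA(i)=\bI$, and
\begin{equation}\label{eq:ident}
\bR_k=\lambda\bI,\qquad\E\{\|\bx_k\|^2\bx_k\bx_k^\top\}=\kappa\lambda\bI,\qquad\bar\mu_k=\chi,\qquad\E\mu_k^2=\nu\chi .
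\end{equation}
The step-sizes are independent across agents. Independently for each $k$, row $k$ of $\bP(i)$ equals row $k$ of a fixed right-stochastic matrix $\bP$ with probability $r$, and equals $\cb{e}_k^\top$ otherwise. No symmetry or balance is required of $\bP$. The mean dynamics are governed by $\bB=\alpha\bI+\beta\bP$, where
\begin{equation}\label{eq:ab}
\alpha\triangleq1-\chi(\lambda+\eta r),\qquad\beta\triangleq\chi\eta r .
\end{equation}
For two agents that regularize toward each other, $\bB$ has the eigenvalue $\alpha-\beta$. Stability on all graphs therefore requires $\chi(\lambda+2\eta r)<2$. Under this condition $|\alpha|+\beta<1$, and we define
\begin{equation}\label{eq:xi}
\xi\triangleq
\begin{cases}
\dfrac{2\alpha\beta}{1-\alpha^2-\beta^2+\sqrt{(1-\alpha^2-\beta^2)^2-4\alpha^2\beta^2}},&\alpha>0,\\[3ex]
\dfrac{2\alpha\beta}{1-\alpha^2-\beta^2},&\alpha\le0 .
\end{cases}
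\end{equation}

\begin{theorem}[\textbf{Exact condition on fixed graphs}]\label{th:fixed}
In this setting, let Assumptions~\ref{as:data} and~\ref{as:events} hold and let $\chi(\lambda+2\eta r)<2$. If $\delta(-\xi)>0$, the network is mean-square stable for every $N$ and every $\bP$. If $\delta(-\xi)<0$, then $\rho(\cF)>1$ for
\begin{enumerate}
\item a single agent, when $\nu(\lambda+\eta)\le1$;
\item two agents that regularize toward each other, when $\nu(\lambda+\eta)>1$ and $\alpha\le0$;
\item every sufficiently long directed ring, when $\nu(\lambda+\eta)>1$ and $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\subsection{Covariances that do not commute}

Part~1 of Theorem~\ref{th:main} does not extend to general covariances, as shown at the end of Appendix~\ref{app:worst}. For them we give a sufficient condition, stated with the fourth-moment constant used in~\cite{Bach2013}. It places no restriction on the spatial correlation of the events.

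\begin{theorem}[\textbf{General covariances}]\label{th:gen}
Let Assumptions~\ref{as:data} and~\ref{as:events} hold. Suppose that $\bR_k\preceq\lambda\bI$, $\E\{\|\bx_k\|^2\bx_k\bx_k^\top\}\preceq\kappa\bR_k$, $\E\mu_k^2\le\nu\bar\mu_k$, and $1-\bar\rho_{kk}\le r$ for all $k$. The network is mean-square stable if
\begin{equation}\label{eq:gen}
\nu\eta<1\qquad\text{and}\qquad\delta'\triangleq2-\nu\kappa-\frac{\nu^2\eta r\lambda}{1-\nu\eta}>0 .
\end{equation}
This holds in particular for $\nu<2/(\kappa+2\eta)$.
\end{theorem}

\begin{proof}
Let $\cb{v}_\ell=\bu_k-\bu_\ell$ and $\cb{Y}_\ell=\bu_k-\nu\bx_k\bx_k^\top\bu_k-\nu\eta\cb{v}_\ell$. Expanding the square and using $2\bu_k^\top\cb{v}_\ell=\|\bu_k\|^2-\|\bu_\ell\|^2+\|\cb{v}_\ell\|^2$, we get
\begin{align*}
\E\{\|\cb{Y}_\ell\|^2\mid\bu\}\le{}&(1-\nu\eta)\|\bu_k\|^2+\nu\eta\|\bu_\ell\|^2-\nu(2-\nu\kappa)\bu_k^\top\bR_k\bu_k\\
&+2\nu^2\eta\,\bu_k^\top\bR_k\cb{v}_\ell-\nu\eta(1-\nu\eta)\|\cb{v}_\ell\|^2 .
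\end{align*}
The second line vanishes for $\ell=k$. Its maximum over $\cb{v}_\ell$ is at most $\nu^3\eta\lambda\,\bu_k^\top\bR_k\bu_k/(1-\nu\eta)$. Hence
\[
\sum_\ell\bar\rho_{k\ell}\E\{\|\cb{Y}_\ell\|^2\mid\bu\}\le\big[1-\nu\eta(1-\bar\rho_{kk})-\nu\delta'\lambda_{\min}(\bR_k)\big]\|\bu_k\|^2+\nu\eta\sum_{\ell\ne k}\bar\rho_{k\ell}\|\bu_\ell\|^2 .
\]
The bracket is nonnegative, as is seen by taking $\bu_\ell=\cb{0}$ for $\ell\ne k$. Inequalities~\eqref{eq:reduce} and~\eqref{eq:jensen} do not use commutation. Summing them over $j$ for the homogeneous recursion, and applying Jensen's inequality to the combination step, shows that each iteration multiplies $\max_k\E\|\bu_k\|^2$ by at most $1-\delta'\min_k\bar\mu_k\lambda_{\min}(\bR_k)<1$. Finally, $\nu(\kappa+2\eta)<2$ gives $(2-\nu\kappa)(1-\nu\eta)>\nu^2\eta\kappa\ge\nu^2\eta r\lambda$.
\end{proof}

The unstable networks of Appendix~\ref{app:worst} satisfy the moment bounds of Theorem~\ref{th:gen}, and $2/(\kappa+2\eta)\ge\nu^\star/2$. The range in Theorem~\ref{th:gen} is therefore within a factor of two of the best possible one.

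\section{Illustrative examples}
\label{sec:ex}

\subsection{White Gaussian regressors}

For Gaussian regressors with $\bR_k=\lambda\bI$, we have $\kappa=(L+2)\lambda$ and $\Lambda=[2\eta-L\lambda]^+$. Regularization thus leaves the safe range unchanged if, and only if, $\eta\le L\lambda/2$.

Take $L=2$ and $\lambda=\eta=1$, with step-sizes equal to $\nu$ with probability $q$ and to zero otherwise. Then $\nu^\star=1/2$ for all $q$ and $r$, whereas~\eqref{eq:old} reads $\nu<1/(3q)$. For $q=1$, this excludes a third of the safe range. For $q=1/2$, it admits $\nu=0.6$, at which the noise-free mean-square error of an isolated agent is multiplied by $1.12$ per iteration. Without the small step-size proviso of~\cite{Nassif2016}, condition~\eqref{eq:old} is therefore neither necessary nor sufficient.

\subsection{Benefit of random inactivity}

Let $L=1$, $x_k(i)=\pm\sqrt\lambda$, and $r=1$, so that $\kappa=\lambda$. The adaptation step is then a relaxation step with parameter $\omega=\nu(\lambda+\eta)$ and Jacobi matrix $\theta\bP(i)$. Our results give the following limits.

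\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Setting & Limit on $\omega$ & Limit on $\nu$ for $\lambda=\eta=1$\\
\hline
Arbitrary events, or $q=1$ & $2/(1+\theta)$ & $0.667$\\
All admissible networks, $q\le(1+\theta^2)/2$ & $2/(1+\theta^2)$ & $0.800$\\
Identical agents on a fixed graph, $q\to0$ & $2/(2-\sqrt{1-\theta^2})$ & $0.882$\\
\hline
\end{tabular}
\end{center}

The first row is the classical bound of~\cite{Chazan1969}, which Theorem~\ref{th:arb} extends to random regressors. The second row follows from~\eqref{eq:nustar}. For the third, put $s=\sqrt{1-\theta^2}$ and fix $\omega\ge1$. As $q\to0$, we have $\xi\to(1-s)/\theta$ and
\[
\delta(-\xi)\to\frac{s\,[2-\omega(2-s)]}{1-\theta}.
\]

\section{Conclusion and perspectives}

We replaced the small step-size requirement for asynchronous multitask diffusion LMS by an explicit limit that cannot be raised, and we identified networks that approach it. The same analysis gave the worst-case noise level and the limit under arbitrary events and delays. A maximum principle gave the exact condition on fixed graphs. These limits are exact over classes of networks: a particular network may tolerate larger steps, and the boundary value $\nu=\nu^\star$ was not examined. The exact limit for covariances that do not commute remains open, as does the case of temporally dependent regressors.

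\appendices

\section{Worst-case networks}
\label{app:worst}

We prove part~2 of Theorem~\ref{th:main} and the lower bound in~\eqref{eq:msd}. All tasks are zero, all noise variances equal $\sigma^2$, and the agents act independently. We first take $L=1$ and allow zero regressors.

An \emph{active} agent has $x=\pm\sqrt\kappa$ with probability $\lambda/(2\kappa)$ each, and $x=0$ otherwise. Its step-size is $\nu$ with probability $q$ and zero otherwise. With probability $r$ it gives regularization weight one to a single neighbor, and otherwise it does not regularize. If $u$ is its estimate and $v$ that of the neighbor, its adaptation step returns
\[
Gu+Hv+\mu xz,\qquad G=1-\mu x^2-H,
\]
where $H=\mu\eta$ if the link is on and $H=0$ otherwise. We have $\E G=\alpha$ and $\E H=\beta$ as in~\eqref{eq:ab}. The second moments $g=\E G^2$, $h=\E H^2$, and $\gamma=\E\{GH\}$ satisfy
\begin{equation}\label{eq:mom}
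h=\beta\nu\eta,\qquad\gamma=\beta\big(1-\nu(\lambda+\eta)\big),\qquad g+h+2\gamma=1-\chi\lambda(2-\nu\kappa).
\end{equation}
Consequently, for every real $c$,
\begin{equation}\label{eq:key}
g+h-2\gamma c=1-\chi\lambda\delta(c)\qquad\text{when }\gamma\le0 .
\end{equation}
The noise term has variance $n_0=\chi\nu\lambda\sigma^2$.

For $\nu\eta<1$, we construct networks in which the mean square $V$ of one agent obeys, exactly or in a limit,
\begin{equation}\label{eq:scalar}
V^+=V+b\,\chi\lambda\,(\nu\sigma^2-\delta_0V)
\end{equation}
for some $b>0$, with a nonnegative coefficient of $V$. This coefficient exceeds one if $\delta_0<0$. If $\delta_0>0$, the iterates converge to $\nu\sigma^2/\delta_0$.

\subsection{An isolated agent: $\gamma\ge0$}

Here $\delta_0=2-\nu\kappa$, and an active agent without neighbors satisfies~\eqref{eq:scalar} with $b=1$.

\subsection{Random neighbors: $\gamma<0\le\alpha$, or $\nu\eta>1$}

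Take $N$ active agents in separate clusters. At each iteration, each of them draws its neighbor uniformly among the others. If they have a common mean square $V$ and a common cross-moment $C$, then
\begin{align*}
V^+&=(g+h)V+2\gamma C+n_0,\\
C^+&=(\alpha+\beta)^2C+\Big(\frac{2\alpha\beta}{N-1}+\frac{\beta^2(N-2)}{(N-1)^2}\Big)(V-C).
\end{align*}
As $N\to\infty$, this recursion becomes triangular with eigenvalue $g+h$, and $C$ remains zero if it starts at zero. Since $\alpha\ge0$ means $c_0=0$, identity~\eqref{eq:key} gives~\eqref{eq:scalar} with $b=1$.

If $\nu\eta>1$, we use the same network with zero regressors. The limiting eigenvalue is then $g+h=1+2\beta(\nu\eta-1)>1$.

\subsection{Stored estimates: $\alpha<0$}

Now $\gamma<0$, $0<h<\beta<1$, and $c_0=-\alpha/(1-\beta)$. In the spirit of the divergent schedules of~\cite{Chazan1969}, we let the network reuse an old estimate. We begin with periodic combination weights.

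Agents 1, 2, 3 form one cluster and agent 4 forms another. Agent 2 is active, with neighbor 4. The others have zero regressors and the constant step-size $\chi$, with $\rho_{11}=\rho_{33}=1$, $\rho_{43}=r$, and $\rho_{44}=1-r$. Thus
\[
\psi_1=u_1,\qquad\psi_2=Gu_2+Hu_4+\mu xz,\qquad\psi_3=u_3,\qquad\psi_4=(1-\beta)u_4+\beta u_3 .
\]
Agent 4 always keeps $\psi_4$. A \emph{round} consists of $n$ iterations, in which agents 1 and 2 adopt $\psi_1$. Agent 3 keeps $\psi_3$, except at the last iteration, when it adopts $\psi_2$. During a round $u_4$ approaches $u_3$ geometrically. In the limit $n\to\infty$, a round therefore leaves $u_1$ unchanged and replaces $u_3$ by $Gu_1+Hu_3+\mu xz$, with fresh random variables. For $V=\E u_1^2$, $p=\E\{u_1u_3\}$, and $Y=\E u_3^2$, this reads
\[
p^+=\alpha V+\beta p,\qquad Y^+=gV+2\gamma p+hY+n_0 .
\]
A \emph{period} consists of $n'$ rounds, followed by $n$ iterations in which agents 1, 2, 3 all adopt $\psi_3$. Let $n\to\infty$ and then $n'\to\infty$. Then $p\to-c_0V$, and all four agents end the period with a common value whose mean square is
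\[
V^+=\frac{(g-2\gamma c_0)V+n_0}{1-h},
\]
whatever the other initial moments. By~\eqref{eq:key}, this is~\eqref{eq:scalar} with $b=1/(1-h)$.

To make the weights constant, let $T$ be the length of the period and take $T$ copies of the four agents, indexed modulo $T$. Regularization acts inside each copy. Copy $t+1$ always combines the intermediate estimates of copy $t$, using the weights prescribed for iteration $t$. The copies of agents 1--3 form one cluster and the copies of agent 4 form the other. At time $i$, the state of copy $i \bmod T$ has the same law as the state of the periodic network. Exponential growth and finite-time second moments thus carry over.

\subsection{Completion of the proofs}

For general $L$, place the above regressors along $\cb{e}_1$. With a small probability $\epsilon$, replace each regressor by one drawn uniformly from $\{\pm\sqrt\lambda\,\cb{e}_j\}_{j=1}^L$. The covariances become positive definite, and~\eqref{eq:C1} holds with $\bD_{kj}=\kappa\cb{e}_j\cb{e}_j^\top$. Replace $\bA$ by $(1-\epsilon)\bA+\epsilon\bA_0$, where $\bA_0$ averages uniformly inside clusters. If there are several clusters, replace $\bP(i)$ by $(1-\epsilon)\bP(i)+\epsilon\bP_0$, where each row of $\bP_0$ spreads weight $r$ over the other clusters and keeps $1-r$ on the diagonal. The resulting network is connected and admissible. Its second-moment recursion is continuous in $\epsilon$.

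Let $\nu>\nu^\star$. If $\nu\eta=1$, decrease $\nu$ slightly. Because the step-sizes are independent, the networks built for the smaller value are admissible for the original one. By Lemma~\ref{lem:alg}, either $\nu\eta>1$ or $\delta_0<0$, so one of the limiting recursions above has an eigenvalue larger than one. The spectral radius is continuous. Hence $\rho(\cF)>1$ for suitable finite $N$, $n$, $n'$ and small $\epsilon>0$. This proves part~2 of Theorem~\ref{th:main}.

Let $\nu<\nu^\star$. In an admissible network, the second-moment matrix of $\bwt^z(i)$ is a partial sum of a series of positive semi-definite matrices. Its limit therefore dominates its value at every finite time. By continuity, any finite iterate of~\eqref{eq:scalar} from $V=0$ is approached arbitrarily closely by admissible networks. These iterates tend to $\nu\sigma^2/\delta_0$, which completes the proof of Theorem~\ref{th:msd}.

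When $\kappa=(L+2)\lambda$, the unstable networks can also be built from white Gaussian regressors, of variance $\lambda$ at the active agents and of small variance in place of the zero regressors. The moments $\E\{\bu_k^\top\bu_\ell\}$ then obey the same limiting recursions.

\subsection{The role of commutation}

Let $L=2$, $\kappa=\lambda$, $r=1$, and $q<1$, so that $\nu^\star>2/(\lambda+2\eta)$, and choose $\nu$ between these two values. We use the familiar fact that many nearly aligned projections rotate a vector with little loss. An agent with regressor $\pm\sqrt{\lambda'}\,\cb{n}$, where $\|\cb{n}\|=1$ and $\lambda'$ is small, that adapts alone for a long time projects its estimate onto the line orthogonal to $\cb{n}$. Add $m+1$ such agents to the first cluster of the periodic network, with lines at angles $0,\pi/m,\ldots,\pi$ from $\cb{e}_1$. Passing a copy of $\bu_1$ through them produces, in the limit of long waiting times, $-\cos^m(\pi/m)\,u_{11}\cb{e}_1$.

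Load this vector into agent 3, run one round, and end the period by letting the whole first cluster adopt $\bpsi_3$ for $n$ iterations. As $n,m\to\infty$, a period multiplies $\E u_{11}^2$ in the noise-free recursion by
\[
\E(G-H)^2=1-\chi(\lambda+2\eta)\big(2-\nu(\lambda+2\eta)\big)>1 .
\]
Taking copies and perturbing as before yields an unstable network with $\nu<\nu^\star$. It satisfies~\eqref{eq:C2} and the moment bounds of Theorem~\ref{th:gen}.

\section{Stability on fixed graphs}
\label{app:fixed}

We prove Theorem~\ref{th:fixed}. For the homogeneous recursion, let $\bC=[\E\{\bu_k^\top\bu_\ell\}]$. Write $\cZ\bC=\bP\bC\bP^\top$, and let $g,h,\gamma$ be given by~\eqref{eq:mom}. By~\eqref{eq:ident} and independence across agents, one iteration maps $\bC$ to
\[
\cT(\bC)=\bB\bC\bB^\top+\mathcal{D}(\bC),
\]
where $\mathcal{D}(\bC)$ is diagonal and is determined by
\begin{equation}\label{eq:Tkk}
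\cT(\bC)_{kk}=gC_{kk}+2\gamma(\bP\bC)_{kk}+h(\cZ\bC)_{kk}.
\end{equation}
The entries of $\mathcal{D}(\bC)$ have the form~\eqref{eq:Tkk} with the coefficients $g-\alpha^2$, $\gamma-\alpha\beta$, $h-\beta^2$. These form the covariance matrix of the pair $(G,H)$ of Appendix~\ref{app:worst}, so $\mathcal{D}(\bC)\ge0$ whenever $\bC\succeq0$. Since $\E\|\bu\|^2$ is the trace of $\bC$, it suffices to compare with one the spectral radius of $\cT$ on symmetric matrices.

\subsection{The case $\gamma\ge0$}

For $\bC\succeq0$, \eqref{eq:Tkk} shows that the largest diagonal entry is multiplied by at most $g+2\gamma+h=1-\chi\lambda\delta(-\xi)$. Equality holds for a single agent.

In the remaining cases $\gamma<0$, and~\eqref{eq:key} gives $g+h+2\gamma\xi=1-\chi\lambda\delta(-\xi)$.

\subsection{The case $\gamma<0$, $\alpha\le0$}

For $\bC\succeq0$, let $V=\max_kC_{kk}$ and $U=\max_{k,\ell}[-C_{k\ell}]^+$. All entries of $\bC$, $\bP\bC$, and $\cZ\bC$ lie in $[-U,V]$, so
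\[
\begin{bmatrix}V^+\\U^+\end{bmatrix}\le
\begin{bmatrix}g+h&2|\gamma|\\2|\alpha|\beta&\alpha^2+\beta^2\end{bmatrix}
\begin{bmatrix}V\\U\end{bmatrix}.
\]
Equality holds for two agents that regularize toward each other, with $C_{11}=C_{22}=V$ and $C_{12}=-U$. Since $\alpha^2+\beta^2<1$, the spectral radius of this nonnegative matrix lies on the same side of one as $g+h+2\gamma\xi$.

\subsection{The case $\gamma<0<\alpha$: sufficiency}

Assume that $g+h+2\gamma\xi<1$ and, for contradiction, that $\rho(\cT)\ge1$. Note that $\bB\ge0$ has row sums $\alpha+\beta<1$, and that $\beta=\theta(1-\alpha)$.

\emph{Step 1: A stationary matrix.} The map $\bC\mapsto\bB\bC\bB^\top+p\,\mathcal{D}(\bC)$ has spectral radius less than one at $p=0$, and hence equal to one at some $p\in(0,1]$. It preserves the cone of positive semi-definite matrices. A linear map that preserves a closed, pointed convex cone with nonempty interior has an eigenvector in that cone for its spectral radius~\cite[Ch.~1, Theorem~3.2]{Berman1994}. Thus there are a nonzero $\bC\succeq0$ and a diagonal $\bD\ge0$ such that
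\begin{equation}\label{eq:stat}
\bC=\bB\bC\bB^\top+\bD,\qquad C_{kk}\le\cT(\bC)_{kk}\quad\text{for all }k .
\end{equation}
In particular, $\bC=\sum_{n\ge0}\bB^n\bD(\bB^\top)^n\ge0$.

\emph{Step 2: A maximum principle.} Let $\bX=\bC-\theta^2\cZ\bC$, and write its largest entry as $(1-\theta^2)V$. The operator $\cZ$ averages entries, so no entry of $\bC=\sum_{n\ge0}\theta^{2n}\cZ^n\bX$ exceeds $V$. Hence $V>0$. Because $\bP$ commutes with $\bB$,
\[
\bX=\bB\bX\bB^\top+\bD-\theta^2\cZ\bD .
\]
The off-diagonal entries of $\bX$ are therefore at most $(\alpha+\beta)^2(1-\theta^2)V$. The maximum must then be attained at a diagonal position $(k,k)$, which we fix. The matrix $\bS=V\cb{1}\cb{1}^\top-\bC\ge0$ satisfies $\theta^2\cZ\bS\le\bS$, with equality at $(k,k)$. With $s=(\cZ\bS)_{kk}\ge0$, we obtain
\begin{equation}\label{eq:def}
C_{kk}=V-\theta^2s,\qquad(\cZ\bC)_{kk}=V-s,\qquad(\cZ^n\bC)_{kk}\ge V-\theta^{2-2n}s\quad(n\ge1).
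\end{equation}

\emph{Step 3: The correlation with the neighbors.} Expanding the identity in~\eqref{eq:stat} and multiplying it on the left by $\bP^n$, $n\ge1$, gives
\begin{equation}\label{eq:walk}
(1-\alpha^2)\bP^n\bC\ge\alpha\beta\,\bP^{n+1}\bC+\alpha\beta\,\cZ(\bP^{n-1}\bC)+\beta^2\cZ(\bP^n\bC).
\end{equation}
As in the first-passage analysis of a random walk~\cite[Ch.~XI]{Feller1968}, define
\[
f_0=0,\qquad f_{m+1}(t)=\frac{\alpha\beta f_m(t)^2+\alpha\beta t+\beta^2tf_m(t)}{1-\alpha^2}.
\]
These polynomials have nonnegative coefficients and no constant term. We claim that
\begin{equation}\label{eq:ind}
\bP^n\bC\ge f_m(\cZ)(\bP^{n-1}\bC)\qquad\text{for all }n\ge1,\ m\ge0 .
\end{equation}
For $m=0$ this follows from $\bC\ge0$. If it holds for $m$, then also $\bP^{n+1}\bC\ge f_m(\cZ)^2(\bP^{n-1}\bC)$, because $\cZ$ preserves the entrywise order. Substituting both bounds into~\eqref{eq:walk} proves it for $m+1$.

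For fixed $t>0$, the sequence $f_m(t)$ increases to the smallest nonnegative root $f$, if there is one, of
\begin{equation}\label{eq:quad}
\alpha\beta f^2-(1-\alpha^2-\beta^2t)f+\alpha\beta t=0 .
\end{equation}
At $t=1$ this root is $\xi$. At $t=\theta^{-2}$, the number $1/\theta$ is a root, so $f_m(\theta^{-2})\le1/\theta$. By~\eqref{eq:def} and~\eqref{eq:ind} with $n=1$, we have $(\bP\bC)_{kk}\ge f_m(1)V-\theta^2f_m(\theta^{-2})s$. Letting $m\to\infty$ yields
\begin{equation}\label{eq:corr}
(\bP\bC)_{kk}\ge\xi V-\theta s .
\end{equation}

\emph{Step 4: Conclusion.} Insert~\eqref{eq:def} and~\eqref{eq:corr} into the inequality in~\eqref{eq:stat}. Since $\gamma<0$,
\begin{align*}
0&\le(g-1)(V-\theta^2s)+2\gamma(\xi V-\theta s)+h(V-s)\\
&=(g+h+2\gamma\xi-1)V-\big(g\theta^2+2\gamma\theta+h-\theta^2\big)s .
\end{align*}
Now $g\theta^2+2\gamma\theta+h=\E(\theta G+H)^2\ge(\theta\alpha+\beta)^2=\theta^2$. The right-hand side is therefore negative, which is a contradiction. Hence $\rho(\cT)<1$.

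\subsection{The case $\gamma<0<\alpha$: necessity}

Let $\bP$ be the cyclic shift on $N$ agents, and let $\bC=(\bI-\bB\bB^\top)^{-1}$. This matrix is circulant and positive definite, with $\bC=\bB\bC\bB^\top+\bI$ and $\cZ\bC=\bC$. Consequently,
\[
\cT(\bC)-\bC=\big[(g+h-1)C_{11}+2\gamma(\bP\bC)_{11}\big]\bI .
\]
The eigenvalues of $\bC$ are $(1-\alpha^2-\beta^2-2\alpha\beta\cos\varphi)^{-1}$, for $\varphi=2\pi n/N$, $0\le n<N$. By~\eqref{eq:quad} at $t=1$, they are proportional to the Poisson kernel $(1+\xi^2-2\xi\cos\varphi)^{-1}$. As $N\to\infty$,
\[
\frac{(\bP\bC)_{11}}{C_{11}}\to\frac{\int_0^{2\pi}\cos\varphi\,(1+\xi^2-2\xi\cos\varphi)^{-1}d\varphi}{\int_0^{2\pi}(1+\xi^2-2\xi\cos\varphi)^{-1}d\varphi}=\xi .
\]
If $g+h+2\gamma\xi>1$, then for every large $N$ there is an $\epsilon>0$ with $\cT(\bC)\succeq(1+\epsilon)\bC$. Since $\cT$ preserves the semi-definite order, $\rho(\cT)>1$. \hfill$\square$

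\end{document}
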